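# The optimal weak order of stochastic modified equations for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic modified equations describe stochastic gradient descent (SGD) with learning rate $\eta$ by a Markov process in continuous time. The best known equations have weak error $O(\eta^2)$. We determine how far this can be improved. An explicit equation driven by Poisson jumps has error $O(\eta^3)$ for smooth losses, with no nondegeneracy assumption. Higher orders are governed by a convex cone of cumulants. If the cumulants of the gradient noise up to order $q$ lie in its interior, error $O(\eta^q)$ is attainable. If they lie outside it, every time-homogeneous Markov model satisfying a mild continuity condition has error at least $c\eta^{q-1}$, even after averaging over time. In particular, the optimal error for minibatch SGD with linearly independent per-example gradients is $\Theta(\eta^3)$.

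## 1. Introduction

Continuous-time models of SGD are used to design learning-rate schedules [1], to study escape from critical points [3], and to explain scaling rules for the batch size [8]. With constant learning rate, SGD has the form

$$x_{k+1}=x_k+\eta\,h(x_k,\gamma_k),\qquad x_k\in\mathbb R^d. \tag{1}$$

Here the $\gamma_k$ are independent copies of a random sample or minibatch $\gamma$, and $h(x,\gamma)=-\nabla f_\gamma(x)$. We will not need $h$ to be a gradient. A stochastic modified equation replaces Eq. (1) by an autonomous equation

$$dX_t=a_\eta(X_t)\,dt+\sigma_\eta(X_t)\,dW_t+\int\beta_\eta(X_{t-},u)\,\tilde N(dt,du), \tag{2}$$

where $W$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure of intensity $dt\,\nu_\eta(du)$. The equation has *weak order $q$* if $\max_{k\le T/\eta}|\mathbb E\varphi(x_k)-\mathbb E\varphi(X_{k\eta})|=O(\eta^q)$ for smooth $\varphi$. In this paper we ask for the largest possible $q$.

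Li, Tai and E [1, 2] constructed Brownian equations of orders one and two; see also [3, 4]. Later work treats the joint motion of several runs [5], long time intervals [6] and leading error terms [7]. To our knowledge, no general approximation of order above two is known. It is folklore that the third cumulant of the noise obstructs Brownian models, which makes Lévy noise a natural candidate for going further. Li, Malladi and Arora [8] ask whether higher-order equations help at large learning rates, and they relate infinitely divisible noise to Lévy limits under batch-size scaling. Stable processes [9] and piecewise deterministic processes [10] have also been proposed as models of SGD, without higher-order guarantees.

Numerical analysis shows where the difficulty lies. A modified Kolmogorov operator can be constructed formally to every order [12]. However, a differential operator of order above two does not generate a Markov process [13], and a modified Brownian equation need not exist [11]. Our question is thus an approximate form of the embedding problem for Markov chains [14].

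### 1.1. Contribution

We identify the attainable order in terms of the cumulants of $h(x,\gamma)$.

1. We give an explicit jump equation of order three. It allows singular noise covariance and locally smooth losses.
2. For every $q$, we construct an equation of order $q$ when the cumulants lie in the interior of a closed convex cone $\mathcal C_q$.
3. When they lie outside $\mathcal C_q$, we prove a lower bound $c\eta^{q-1}$. It applies to a class of Markov processes that includes Lipschitz jump-diffusions with arbitrary $\eta$-dependent jump measures.
4. We deduce that the optimal order is exactly three in the overparameterized regime. We also show that every odd order $q\ge3$ is optimal for some problem.

### 1.2. Organization

Section 2 gives the third-order equation. Section 3 states the upper and lower bounds for higher orders. Section 4 applies them to sampling schemes, and Section 5 concludes. The longer proofs are in the appendices.

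## 2. A third-order jump equation for the iteration in Eq. (1)

Write $b(x)=\mathbb E\,h(x,\gamma)$ and $g=h-b$. The following assumption is in force throughout.

**Assumption 2.1.**

(i) The measurable function $h$ is smooth in $x$, and $\mathbb E\sup_{|x|\le R}|\partial_x^\alpha h(x,\gamma)|^p<\infty$ for all $R,\alpha,p$.

(ii) A horizon $T>0$ and a compact set $K$ of initial points are fixed. The flow $\Theta_t$ of $\dot x=b(x)$ exists on $[0,T]$ from every point of $K$.

Both conditions hold for minibatch SGD on a finite sum of smooth losses that are bounded below. Let $K_T=\{\Theta_tx:x\in K,\ 0\le t\le T\}$. If $K$ is a compact sublevel set of the mean loss, then $K_T=K$. We write $\chi$ for a smooth, compactly supported function equal to $1$ near $K_T$.

**Definition 2.1.** A *model* is a family, indexed by small $\eta>0$, of time-homogeneous Markov processes on $\mathbb R^d$. We write $X^{\eta,x}$ for the process started at $x$. Let $Q$ be its transition operator over time $\eta$, and let $P$ be the transition operator of Eq. (1). With $\|\varphi\|_r=\sum_{|\alpha|\le r}\sup|\partial^\alpha\varphi|$, define

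$$d_r(k,x)=\sup_{\varphi\in C_b^r,\ \|\varphi\|_r\le1}|P^k\varphi(x)-Q^k\varphi(x)|,$$

$$\mathcal E_r(\eta)=\sup_{x\in K}\max_{k\le T/\eta}d_r(k,x),\qquad \tilde{\mathcal E}_r(\eta)=\sup_{x\in K}\ \eta\sum_{k\le T/\eta}d_r(k,x).$$

The quantity $d_r$ is a smooth Wasserstein distance between time marginals, as in [17]. Its time integral $\tilde{\mathcal E}_r$ is an analogue of the temporally decoupled distance used for jump-diffusions in [16]. Since $\tilde{\mathcal E}_r\le T\mathcal E_r$, we prove upper bounds for $\mathcal E_r$ and lower bounds for $\tilde{\mathcal E}_r$.

Primes denote derivatives in $x$, viewed as multilinear maps. Set

$$b_1=-\tfrac12b'b,\qquad b_2=\tfrac13b'b'b+\tfrac1{12}b''(b,b)-\tfrac14\mathbb E\,b''(g,g),\qquad g_1=-\tfrac12(g'b+b'g). \tag{3}$$

**Theorem 2.1** (Third order is always attainable). Let $\tilde N$ have intensity $\eta^{-1}dt\,\pi(d\gamma)$, where $\pi$ is the law of $\gamma$. The model

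$$dX_t=\big[\chi(b+\eta b_1+\eta^2b_2)\big](X_t)\,dt+\eta\int\big[\chi(g+\eta g_1)\big](X_{t-},\gamma)\,\tilde N(dt,d\gamma) \tag{4}$$

satisfies $\mathcal E_4(\eta)\le C\eta^3$.

The proof is in Appendix A. Because $\mathbb Eg=\mathbb Eg_1=0$, the compensator in Eq. (4) vanishes. The process follows a corrected gradient flow, and at rate $1/\eta$ it draws a minibatch and jumps by the corrected noise of that minibatch. The cutoff affects the path only with probability $O(\eta^p)$, for every $p$.

The next corollary covers the unbounded test functions used in [2].

**Corollary 2.1.** Suppose $|h(x,\gamma)|\le L_\gamma(1+|x|)$, where $L_\gamma$ has all moments. Then Eq. (4) has weak error $O(\eta^3)$ for every $\varphi\in C^4$ of polynomial growth.

*Proof.* The inequality $1+|x_{k+1}|\le(1+\eta L_{\gamma_k})(1+|x_k|)$ bounds all moments of $x_k$ for $k\le T/\eta$. Lemma A.1 bounds those of $X_t$, and shows that each process leaves $\{\chi=1\}$ with probability $O(\eta^p)$. By Cauchy–Schwarz, $(1-\chi)\varphi$ contributes $O(\eta^3)$. Apply Theorem 2.1 to $\chi\varphi$. ∎

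## 3. A cone of cumulants and the optimal order

Let $\kappa_\alpha(x)$ be the joint cumulant of $h(x,\gamma)$ with multi-index $\alpha$, and let $\kappa^{(q)}(x)=(\kappa_\alpha(x))_{2\le|\alpha|\le q}$.

**Definition 3.1.** Let $\mathcal P_q$ be the set of polynomials $p(z)=\sum_{2\le|\alpha|\le q}p_\alpha z^\alpha$ that are nonnegative on $\mathbb R^d$. With $\langle c,p\rangle=\sum_\alpha c_\alpha p_\alpha$, define

$$\mathcal C_q=\{c:\ \langle c,p\rangle\ge0\text{ for all }p\in\mathcal P_q\}.$$

By the bipolar theorem, $\mathcal C_q$ is the closure of the set of vectors $(\int z^\alpha\,m(dz))_\alpha$, where $m$ is a finite measure of compact support. These are cumulant vectors of compound Poisson laws. A vector $c$ is interior to $\mathcal C_q$ exactly when $\langle c,p\rangle>0$ for all nonzero $p\in\mathcal P_q$.

For odd $q$ we have $\mathcal P_q=\mathcal P_{q-1}$, so new constraints appear only at even $q$. For $d=1$, nonnegative polynomials are sums of squares, and membership means that the matrix $(c_{i+j})_{1\le i,j\le\lfloor q/2\rfloor}$ is positive semidefinite.

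**Theorem 3.1** (Upper bound of order $q$). Let $q\ge2$, and suppose $\kappa^{(q)}(x)\in\operatorname{int}\mathcal C_q$ for every $x\in K_T$. Then some equation of the form (2), with $\sigma_\eta=0$, finite jump rate and uniformly Lipschitz coefficients, satisfies $\mathcal E_{q+1}(\eta)\le C\eta^q$.

The proof is in Appendix B. It realizes the formal modified operator by a finite jump measure with prescribed moments. Such moment matching is used for the simulation of Lévy-driven equations in [15].

A lower bound has to exclude processes that carry a clock, since a clock lets a process perform Eq. (1) at the times $k\eta$. We therefore require that, on the scale of one step, the increments depend continuously on the starting point. Write

$$Y_s^{\eta,y}=(X_{s\eta}^{\eta,y}-y)/\eta.$$

**Definition 3.2.** A model is *regular* if the following hold for every $s>0$ and all sequences $\eta_n\to0$, $y_n\in K$ and $y_n'=y_n+O(\eta_n)$.

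(R1) The variables $Y_s^{\eta_n,y_n}$ are tight.

(R2) The difference between the characteristic functions of $Y_s^{\eta_n,y_n}$ and $Y_s^{\eta_n,y_n'}$ tends to zero pointwise.

No moments, derivatives or expansions in $\eta$ are required.

**Lemma 3.1** (Lipschitz jump-diffusions are regular). In Eq. (2), suppose $\beta_\eta(x,\cdot)\in L^2(\nu_\eta)$ and

$$|a_\eta(x)-a_\eta(y)|\le\Lambda_\eta|x-y|,\qquad |\sigma_\eta(x)-\sigma_\eta(y)|^2+\int|\beta_\eta(x,u)-\beta_\eta(y,u)|^2\nu_\eta(du)\le\Lambda_\eta|x-y|^2,$$

where $\eta\Lambda_\eta\to0$. If $\sup_{y\in K}\mathbb E|X_\eta^{\eta,y}-y|^2=O(\eta^2)$, the model is regular. This last condition is equivalent to $|a_\eta|=O(1)$ and $|\sigma_\eta|^2+\int|\beta_\eta|^2d\nu_\eta=O(\eta)$, uniformly on $K$.

If also $\beta_\eta=0$, then $Y_1^{\eta,y}$ is bounded in every $L^p$, uniformly in $y\in K$ and small $\eta$, and its weak limits as $\eta\to0$ are Gaussian.

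The proof is in Appendix C. The lemma covers the uniformly Lipschitz equations of [2] and the models of Theorems 2.1 and 3.1.

**Theorem 3.2** (Lower bounds). Let $x$ be an interior point of $K$, and let $r\ge0$ be any integer.

(i) Suppose $q\ge4$ is even and $\kappa^{(q)}(x)\notin\mathcal C_q$. Then every regular model satisfies

$$\liminf_{\eta\to0}\ \eta^{1-q}\,\tilde{\mathcal E}_r(\eta)>0.$$

(ii) Under the same hypothesis, no regular model has weak order $q$ even at the single initial point $x$. That is, $\max_{k\le T/\eta}|P^k\varphi(x)-Q^k\varphi(x)|$ fails to be $O(\eta^q)$ for some $\varphi\in C_c^\infty$.

(iii) Suppose instead that $\kappa_\alpha(x)\ne0$ for some $|\alpha|=3$. Then every model in Lemma 3.1 with $\beta_\eta=0$ satisfies $\liminf_{\eta\to0}\eta^{-2}\tilde{\mathcal E}_r(\eta)>0$.

The proof is in Appendix D. Regularity makes the rescaled increment asymptotically infinitely divisible. The difficulty is that a global error $o(\eta^{q-1})$ does not directly control the $q$-th moment of one step, which has size $\eta^q$. We gain the missing factor of $\eta$ by a corrector and a summation by parts along the trajectory.

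**Corollary 3.1** (Overparameterized SGD has optimal order three). Consider minibatch SGD for $N^{-1}\sum_{i=1}^Nf_i$ with $N\ge2$. The batch may consist of $B\ge1$ draws with replacement, of $1\le B<N$ draws without replacement, or of independent inclusions with a probability in $(0,1)$. The sum of gradients is divided by the expected batch size. Suppose that, at some interior point $x$ of $K$,

$$\nabla f_1(x)\notin\operatorname{span}\{\nabla f_2(x),\dots,\nabla f_N(x)\}.$$

Then Eq. (4) has error $O(\eta^3)$, and every regular model has $\tilde{\mathcal E}_r(\eta)\ge c\eta^3$ for some $c>0$ and all small $\eta$.

*Proof.* Choose $v$ such that $v\cdot h(x,\gamma)$ is the number of times example 1 occurs in the batch. This number is binomial with parameters $n\ge1$ and $t\in(0,1)$. With $s=t(1-t)$, its cumulants are

$$k_2=ns,\qquad k_3=ns(1-2t),\qquad k_4=ns(1-6s).$$

For $p(z)=(v\cdot z)^2(v\cdot z-k_3/k_2)^2\in\mathcal P_4$,

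$$\langle\kappa^{(4)}(x),p\rangle=k_4-k_3^2/k_2=-2ns^2<0.$$

Apply Theorems 2.1 and 3.2(i). ∎

For least squares with linearly independent inputs, the hypothesis holds wherever the first residual is nonzero.

## 4. Examples

**Example 4.1** (Finite data sets have finite order). Averaging $B$ independent gradients replaces $\langle\kappa,p\rangle$ by $B\langle\kappa,p(\cdot/B)\rangle$. Thus, for sampling with replacement, membership in $\mathcal C_q$ and in its interior does not depend on the batch size.

Suppose there are $N$ examples, and their gradients at an interior point $x$ of $K$ are not all equal. We claim that $\kappa^{(2N)}(x)\notin\mathcal C_{2N}$, so every regular model has error at least $c\eta^{2N-1}$.

Take $B=1$ and a nonconstant projection $Z=v\cdot h(x,\gamma)$, with values $z_1,\dots,z_N$. If the claim failed, there would be shifted compound Poisson laws whose first $2N$ moments converge to those of $Z$. A weak limit point $\rho$ is infinitely divisible and has the same positive variance as $Z$. Fatou's lemma gives $\int\prod_i(z-z_i)^2\rho(dz)=0$. This is impossible, because an infinitely divisible law with bounded support is a point mass [19, Section 24].

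**Example 4.2** (Every odd order from three on is optimal for some problem). Fix $n\ge2$. Let $\rho$ be the compound Poisson law whose jump measure is Lebesgue measure on $[0,1]$. Gaussian quadrature gives a probability law on $n$ points with the same first $2n-1$ moments as $\rho$. Let $\gamma$ have this law, let $f_\gamma(x)=\frac12(x-\gamma)^2$, and take $K=[-1,1]$.

For nonzero $p\in\mathcal P_{2n-1}$ we have $\langle\kappa^{(2n-1)},p\rangle=\int_0^1p>0$, so Theorem 3.1 gives order $2n-1$. The argument of Example 4.1 does not use equal weights, and it gives $\kappa^{(2n)}\notin\mathcal C_{2n}$. The optimal error is therefore $\Theta(\eta^{2n-1})$.

**Example 4.3** (Poisson batch sizes allow every order). Draw $M\sim\operatorname{Poisson}(B)$ and fresh samples $\xi_1,\dots,\xi_M$, and set $h=-B^{-1}\sum_{i\le M}\nabla f_{\xi_i}$. Then

$$\langle\kappa^{(q)}(x),p\rangle=B\,\mathbb E\,p\big(-\nabla f_\xi(x)/B\big).$$

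If $\nabla f_\xi(x)$ has a density for each $x\in K_T$, this is positive for all nonzero $p\in\mathcal P_q$. Theorem 3.1 then gives a modified equation of every order. One instance is online least squares with nondegenerate Gaussian inputs and independent Gaussian label noise of positive variance.

## 5. Summary & conclusions

Poisson jumps raise the generally attainable order of stochastic modified equations from two to three. For regular Markov models, three is optimal in general, and it is optimal for minibatch SGD whenever the per-example gradients are linearly independent at an interior initial point. Higher orders depend on how many cumulants the gradient noise shares with an infinitely divisible law.

For $q\ge4$, our theorems do not decide the case in which the cumulants stay in $\mathcal C_q$ but touch its boundary. Our constants also depend on the dimension and the horizon. Removing these dependences, for example under strong convexity, is a natural next step.

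## Appendix A. Proof of Theorem 2.1

We first prove a comparison result for equations

$$dX_t=a(X_t,\eta)\,dt+\eta\int G(X_{t-},u,\eta)\,\tilde N(dt,du) \tag{A.1}$$

with intensity $\lambda\eta^{-1}dt\,\pi(du)$, where $\lambda>0$ and $\pi$ is a probability measure. We assume that:

- $a$ and $G$ are smooth in $(x,\eta)\in\mathbb R^d\times[0,\eta_0]$ and vanish for $x$ outside a fixed compact set;
- the supremum over $(x,\eta)$ of $G$, and of each of its derivatives, belongs to every $L^p(\pi)$, $p<\infty$;
- $a(\cdot,0)=b$ near $K_T$.

**Lemma A.1** (Localization). Let $\bar x_k$ follow Eq. (1) with $h$ replaced by $\chi h$. For every $p\ge2$, uniformly in the initial point $x\in K$,

$$\mathbb E\max_{k\le T/\eta}|\bar x_k-\Theta_{k\eta}x|^p+\mathbb E\sup_{t\le T}|X_t-\Theta_tx|^p\le C_p\eta^{p/2}.$$

Consequently, $\bar x_k=x_k$ for all $k\le T/\eta$, except on an event of probability $O(\eta^p)$ for every $p$.

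*Proof.* The martingale part of $\bar x_k$ has at most $T/\eta$ increments, each of size $O(\eta)$ in $L^p$. By Burkholder's inequality, its maximum is $O(\sqrt\eta)$ in $L^p$.

Kunita's inequality [21, Theorem 4.4.23] bounds the $p$-th moment of the maximum of $\iint H\,d\tilde N$ by $C_p\mathbb E[(\iint|H|^2)^{p/2}+\iint|H|^p]$, with integrals taken against the intensity. For $H=\eta G$ this is $O(\eta^{p/2}+\eta^{p-1})$.

The curve $\Theta_tx$ solves the differential equations of both Lipschitz fields $\chi b$ and $a(\cdot,0)$. Gronwall's lemma now gives the moment bound. The two chains agree until they leave $\{\chi=1\}$, so Markov's inequality gives the last claim. ∎

In all appendices, we henceforth replace $h$ by $\chi h$. This changes $d_r(k,x)$ by $O(\eta^p)$ for every $p$, uniformly in $x\in K$ and $k\le T/\eta$. Taylor's formula and the chain rule give

$$P\varphi=\sum_{j=0}^q\eta^jA_j\varphi+O(\eta^{q+1}\|\varphi\|_{q+1}),\qquad \|P\varphi\|_m\le(1+C_m\eta)\|\varphi\|_m, \tag{A.2}$$

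where $A_j=\sum_{|\alpha|=j}\mathbb E[h^\alpha]\,\partial^\alpha/\alpha!$.

The generator $L$ of Eq. (A.1) satisfies

$$\eta L\varphi=\eta\,a\cdot\nabla\varphi+\lambda\int\big[\varphi(\cdot+\eta G)-\varphi-\eta G\cdot\nabla\varphi\big]\,d\pi.$$

Write $\mathcal O_s$ for any family of operators $R$ with $\|R\varphi\|_m\le C_m\eta^s\|\varphi\|_{m+s}$ for all $m$. Then $\mathcal O_s\mathcal O_{s'}\subset\mathcal O_{s+s'}$. Expand $\varphi(\cdot+\eta G)$ with integral remainder, and expand $a$ and the moments of $G$ in $\eta$. For every $s\ge0$ this gives

$$\eta L=\sum_{j=1}^s\eta^jD_j+\mathcal O_{s+1}, \tag{A.3}$$

where $D_j$ is a differential operator of order at most $j$ with coefficients in $C_b^\infty$.

**Lemma A.2** (Comparison). Suppose that, on a neighborhood $O$ of $K_T$, the formal series satisfy

$$\exp\Big(\sum_{j\ge1}\eta^jD_j\Big)=\sum_{j\ge0}\eta^jA_j\pmod{\eta^{q+1}}. \tag{A.4}$$

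Then $\mathcal E_{q+1}(\eta)\le C\eta^q$.

*Proof.* We use the usual passage from local to global error, as in [2, 3]. Since $\eta L\in\mathcal O_1$, iterating Dynkin's formula gives

$$Q\varphi=\sum_{n=0}^q\frac{(\eta L)^n\varphi}{n!}+O(\eta^{q+1}\|\varphi\|_{q+1}).$$

For $s\ge n-1$, the operator $(\eta L)^n$ equals its formal expansion through degree $s$, plus $\mathcal O_{s+1}$. This follows by induction on $n$. Expand the right factor $(\eta L)^{n-1}$ through degree $s-1$. In front of its term of degree $j$, expand $\eta L$ through degree $s-j$ by Eq. (A.3). Every remainder is then $\mathcal O_{s+1}$.

Taking $s=q$ and using Eqs. (A.2) and (A.4), we obtain $|(P-Q)\varphi|\le C\eta^{q+1}\|\varphi\|_{q+1}$ on $O$. Elsewhere $|(P-Q)\varphi|\le2\|\varphi\|_0$. Now write

$$P^k-Q^k=\sum_{j=0}^{k-1}Q^j(P-Q)P^{k-1-j}.$$

By Eq. (A.2), $\|P^{k-1-j}\varphi\|_{q+1}\le C\|\varphi\|_{q+1}$. By Lemma A.1, $Q^j(x,O^c)\le C\eta^{q+1}$ for $x\in K$. Each of the at most $T/\eta$ terms is therefore $O(\eta^{q+1}\|\varphi\|_{q+1})$. ∎

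It remains to verify Eq. (A.4) with $q=3$ for Eq. (4). Where $\chi=1$,

$$D_1\varphi=\varphi'b,\qquad D_2\varphi=\varphi'b_1+\tfrac12\mathbb E\varphi''(g,g),\qquad D_3\varphi=\varphi'b_2+\mathbb E\varphi''(g,g_1)+\tfrac16\mathbb E\varphi'''(g,g,g).$$

Thus $D_1=A_1$. Since $D_1^2\varphi=\varphi''(b,b)+\varphi'(b'b)$, we also have $D_2+\frac12D_1^2=A_2$. Further differentiation gives

$$D_1^3\varphi=\varphi'''(b,b,b)+3\varphi''(b,b'b)+\varphi'\big(b''(b,b)+b'b'b\big),$$

$$\begin{aligned}(D_1D_2+D_2D_1)\varphi={}&\mathbb E\varphi'''(b,g,g)+2\varphi''(b,b_1)+\mathbb E\varphi''(g,g'b+b'g)\\&+\varphi'\big(b_1'b+b'b_1+\tfrac12\mathbb E\,b''(g,g)\big).\end{aligned}$$

The coefficient of $\eta^3$ on the left of Eq. (A.4) is $D_3+\frac12(D_1D_2+D_2D_1)+\frac16D_1^3$. Its third-order part is $\frac16\mathbb E\varphi'''(h,h,h)=A_3\varphi$. Its second-order part vanishes by the choice of $b_1$ and $g_1$. Its first-order part vanishes by the choice of $b_2$, because $b_1'b+b'b_1=-\frac12b''(b,b)-b'b'b$. Lemma A.2 completes the proof. ∎

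## Appendix B. Proof of Theorem 3.1

**Lemma B.1** (Smooth realization of moments). Let $S\subset\operatorname{int}\mathcal C_q$ be compact. There are $\lambda>0$, an open set $U\supset S$ and a smooth map $Z:U\times[0,1]^d\to\mathbb R^d$ such that

$$\lambda\int_{[0,1]^d}Z(c,u)^\alpha\,du=c_\alpha,\qquad c\in U,\quad 2\le|\alpha|\le q.$$

*Proof.* Put $\mathsf T(z)=(z^\alpha)_{2\le|\alpha|\le q}$ and $H_n=n\operatorname{conv}\mathsf T([-n,n]^d)$. These convex sets increase with $n$, because $\mathsf T(0)=0$. Their union has closure $\mathcal C_q$, and so has the same interior as $\mathcal C_q$. Each point of $S$ is interior to a simplex with vertices in this union. By compactness, $S\subset U:=\operatorname{int}H_n$ for some $n$. Set $\lambda=n$.

Consider the densities proportional to $e^{\vartheta\cdot\mathsf T(z)}$ on $[-n,n]^d$. This exponential family is minimal, and its natural parameter space is the whole space. The mean map of such a family is a bijection onto the interior of the convex support of $\mathsf T$ [20, Theorem 3.6], which is $U/n$. Its derivative is a positive definite covariance matrix, so its inverse is smooth.

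For $c\in U$, take the density under which $\mathsf T$ has mean $c/n$. Let $Z(c,\cdot)$ be the map formed from its successive conditional quantile functions. This map sends the uniform law to that density. It is smooth in $(c,u)$ by the implicit function theorem, since the density is smooth and positive on the closed cube. ∎

Define differential operators $\hat D_j$ by the formal identity

$$\sum_{j\ge1}\eta^j\hat D_j=\log\Big(I+\sum_{j\ge1}\eta^jA_j\Big).$$

Each $\hat D_j$ is a linear combination of products $A_{i_1}\cdots A_{i_m}$ with positive indices summing to $j$. Hence it has order at most $j$ and annihilates constants. Principal symbols multiply, so its symbol of degree $j$ is the coefficient of $\eta^j$ in $\log\sum_i\eta^i\mathbb E(h\cdot\xi)^i/i!$. This coefficient is $\sum_{|\alpha|=j}\kappa_\alpha\xi^\alpha/\alpha!$. Therefore

$$\sum_{j=1}^q\eta^j\hat D_j=\sum_{1\le|\alpha|\le q}\frac{\eta^{|\alpha|}}{\alpha!}\,c_\alpha(x,\eta)\,\partial^\alpha, \tag{B.1}$$

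where $c_\alpha$ is smooth in $x$, polynomial in $\eta$, and satisfies $c_\alpha(x,0)=\kappa_\alpha(x)$.

By continuity, there is a smooth cutoff $\chi_1$, equal to $1$ near $K_T$, such that $S=\kappa^{(q)}(\operatorname{supp}\chi_1)$ is a compact subset of $\operatorname{int}\mathcal C_q$. Apply Lemma B.1. For small $\eta$ and $x\in\operatorname{supp}\chi_1$, the vector $c(x,\eta)=(c_\alpha(x,\eta))_{2\le|\alpha|\le q}$ stays in a compact subset of $U$.

In Eq. (A.1), let $\pi$ be uniform on $[0,1]^d$ and set

$$a=\chi_1\,(c_\alpha)_{|\alpha|=1},\qquad G(x,u,\eta)=\chi_1(x)\,Z(c(x,\eta),u).$$

These coefficients satisfy the hypotheses of Appendix A. Where $\chi_1=1$, the expansion (A.3) through degree $q$ is exactly Eq. (B.1). Thus Eq. (A.4) holds, and Lemma A.2 applies. ∎

## Appendix C. Proof of Lemma 3.1

We use a synchronous coupling, as in [16, Theorem 2.1]. Fix $s,R>0$, $y\in K$ and $|y'-y|\le R\eta$. Let $Z_t$ be the Lévy process, started at $0$, obtained by freezing the coefficients of Eq. (2) at $y$. Drive it by the same noise as $X^{\eta,y'}$. Then

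$$\mathbb E|Z_t|^2=t^2|a_\eta(y)|^2+t\Big(|\sigma_\eta(y)|^2+\int|\beta_\eta(y,u)|^2\nu_\eta(du)\Big). \tag{C.1}$$

Let $\Delta=\sup_{t\le s\eta}\|X_t^{\eta,y'}-y'-Z_t\|_{L^2}$, which is finite. The Lipschitz bounds and the Itô isometry give

$$\Delta\le\big(s\eta\Lambda_\eta+\sqrt{s\eta\Lambda_\eta}\big)\big(\Delta+\|Z_{s\eta}\|_{L^2}+R\eta\big).$$

Hence $\Delta\le o(1)(\|Z_{s\eta}\|_{L^2}+\eta)$, uniformly in $y$ and $y'$.

Taking $y'=y$ and $s=1$ shows that $\|X_\eta^{\eta,y}-y\|_{L^2}=O(\eta)$ if and only if $\|Z_\eta\|_{L^2}=O(\eta)$. By Eq. (C.1), this is the stated equivalence. Under these conditions, $\|Z_{s\eta}\|_{L^2}=O(\eta)$ for each $s$. Both $Y_s^{\eta,y}$ and $Y_s^{\eta,y'}$ are then within $o(1)$ in $L^2$ of $Z_{s\eta}/\eta$. This proves (R1) and (R2).

If $\beta_\eta=0$, then $Z$ is Gaussian, so its $L^p$ norms are controlled by its $L^2$ norm. The Burkholder–Davis–Gundy inequality gives the same estimate for $\Delta$ in $L^p$, up to a constant. The last assertion follows. ∎

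## Appendix D. Proof of Theorem 3.2

### D.1. Infinitely divisible limits

**Lemma D.1.** For a regular model, suppose $\eta_n\to0$, $y_n\in K$ and $Y_1^{\eta_n,y_n}\Rightarrow\rho$. Then $\rho$ is infinitely divisible, and $Y_k^{\eta_n,y_n}\Rightarrow\rho^{*k}$ for every integer $k\ge1$. If $\rho$ has a finite $q$-th moment, its cumulant vector $\kappa^\rho$ belongs to $\mathcal C_q$.

*Proof.* Fix $\xi\in\mathbb R^d$ and let $F_n(s,y)=\mathbb E\exp(i\xi\cdot Y_s^{\eta_n,y})$. With $Y=Y_s^{\eta_n,y_n}$, the Markov property gives

$$F_n(s+s',y_n)=\mathbb E\big[e^{i\xi\cdot Y}F_n(s',y_n+\eta_nY)\big].$$

By (R2), $F_n(s',y_n+\eta_nv)-F_n(s',y_n)\to0$ uniformly for bounded $v$. Together with (R1), this yields

$$F_n(s+s',y_n)=F_n(s,y_n)F_n(s',y_n)+o(1).$$

The convergence to $\rho^{*k}$ follows. Also, any weak limit point $\rho_m$ of $Y_{1/m}^{\eta_n,y_n}$ satisfies $\rho_m^{*m}=\rho$. Hence $\rho$ is infinitely divisible.

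Let $\Sigma$ be its Gaussian covariance and $\nu$ its Lévy measure. A finite $q$-th moment implies $\int_{|z|>1}|z|^q\,d\nu<\infty$ [19, Theorem 25.3]. Differentiating the Lévy–Khintchine formula gives

$$\langle\kappa^\rho,p\rangle=\int p\,d\nu+\int p_2\,d\mathcal N(0,\Sigma),$$

where $p_2$ is the quadratic part of $p$. If $p\in\mathcal P_q$, then $p_2(z)=\lim_{t\to0}t^{-2}p(tz)\ge0$, so both terms are nonnegative. ∎

We also use a consequence of the moment–cumulant formula. Suppose two laws $\rho,\mu$ have finite $q$-th moments and equal moments of lower order. If $p_q$ is the homogeneous part of degree $q$ of $p$, then

$$\langle\kappa^\rho-\kappa^\mu,p\rangle=\int p_q\,d(\rho-\mu). \tag{D.1}$$

### D.2. A corrector

Set $\varepsilon=\tilde{\mathcal E}_r(\eta)+\eta^q$. The next lemma constructs a perturbed test function in the sense of [18]. It does not use regularity.

**Lemma D.2.** There is an integer $\ell$ with the following property. For each small $\eta$, there is a linear map $\varphi\mapsto e[\varphi]$ from $C_b^\infty$ to bounded measurable functions such that, whenever $\|\varphi\|_\ell\le1$, the function $e=e[\varphi]$ satisfies:

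(a) $|e|\le C\varepsilon$ on $K$;

(b) $|(Q-P)\varphi-(e-Qe)|\le C\eta\varepsilon$ on $K$;

(c) $\inf\varphi-C\eta\le\varphi+e\le\sup\varphi+C\eta$ on $\mathbb R^d$.

*Proof.* We first invert $P^j$ approximately. Let $u(t)=\sum_{m=0}^q\eta^mu_m(t)$, where $u_0(0)=\varphi$, $u_m(0)=0$ for $m\ge1$, and

$$(\partial_t+b\cdot\nabla)u_m=-\sum_{i<m}\ \sum_{j+l=m+1-i}\frac1{l!}A_j\partial_t^lu_i,\qquad 0\le t\le T.$$

These transport equations are solved successively along the flow of the compactly supported field $b$. The solutions are linear in $\varphi$. If $\ell$ is large enough, any prescribed finite number of their derivatives is bounded by $C\|\varphi\|_\ell$.

The equations cancel the coefficients of $\eta,\dots,\eta^{q+1}$ in the Taylor expansion of $Pu(t+\eta)-u(t)$. Thus $\varphi_j=u(j\eta)$ satisfies $\|P\varphi_{j+1}-\varphi_j\|_0\le C\eta^{q+2}$. Let $J=\lfloor T/\eta\rfloor$. Since $P$ contracts the supremum norm,

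$$\|P^j\varphi_j-\varphi\|_0\le C\eta^{q+1},\qquad 0\le j\le J. \tag{D.2}$$

Take weights $\omega_j$ proportional to $j(J-j)$, with sum $1$. Then $\omega_0=\omega_J=0$, $\omega_j\le C\eta$ and $|\omega_j-\omega_{j-1}|\le C\eta^2$. Define

$$e=\sum_{j=0}^J\omega_jQ^j\varphi_j-\varphi.$$

By Eq. (D.2), $e=\sum_j\omega_j(Q^j-P^j)\varphi_j+O(\eta^{q+1})$, which proves (a). Applying $Q$ to the definition of $\varphi+e$ and using Eq. (D.2) again gives

$$Q(\varphi+e)-P\varphi-e=\sum_{j=1}^J(Q^j-P^j)(\omega_{j-1}\varphi_{j-1}-\omega_j\varphi_j)+O(\eta^{q+1}).$$

Each function in the last parentheses has $\|\cdot\|_r$ norm $O(\eta^2)$, which proves (b). Finally, $\varphi_j$ differs by $O(\eta)$ from $u_0(j\eta)$, which is $\varphi$ composed with a diffeomorphism. Since $\varphi+e$ is an average of values of the $\varphi_j$, (c) follows. ∎

### D.3. Proof of part (i)

Choose $p\in\mathcal P_q$ with $\langle\kappa^{(q)}(x),p\rangle<0$. Its homogeneous part $p_q$ is nonnegative. After adding a small multiple of $|z|^q$, we may assume $p_q(z)\ge c|z|^q$.

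Let $B_j$ be the closed ball of radius $j\delta$ about $x$. Choose $\delta>0$ such that $B_4\subset K$ and $\langle\kappa^{(q)}(y),p\rangle<0$ for $y\in B_2$. Fix smooth functions $w,\zeta$ with values in $[0,1]$ such that

$$w=1\text{ on }B_1,\quad\operatorname{supp}w\subset B_2,\qquad\zeta=1\text{ on }B_3,\quad\operatorname{supp}\zeta\subset B_4.$$

Suppose the conclusion fails. Then $\varepsilon=o(\eta^{q-1})$ along a sequence $\eta\to0$, and we work along this sequence.

**Step 1: exits from $K$ and one-step moments.** Fix $\tau\in(0,T]$ such that $|\Theta_tx-x|\le\delta/2$ for $t\le\tau$. Put $n=\lfloor\tau/\eta\rfloor$ and write $X_k$ for $X_{k\eta}^{\eta,x}$. Let $\theta(y)=Q(y,K^c)$. Testing the error with $w$ and applying Lemma A.1 to the SGD chain gives

$$\eta\sum_{k\le n}\mathbb E[1-w(X_k)]\le C\varepsilon,\qquad\text{and hence}\qquad\eta\sum_{k<n}\mathbb E\,\theta(X_k)\le C\varepsilon. \tag{D.3}$$

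Lemma D.2 implies $|(Q-P)\varphi(y)|\le C(\varepsilon+\theta(y))\|\varphi\|_\ell$ for $y\in K$. Apply this to $\varphi(z)=(\zeta(z)(z-y))^\alpha$. With $V^y=\zeta(X_\eta^{\eta,y})\,Y_1^{\eta,y}$, we obtain

$$\big|\mathbb E(V^y)^\alpha-\mathbb E\,h(y,\gamma)^\alpha\big|\le C\eta^{-|\alpha|}(\varepsilon+\theta(y))+C\eta,\qquad y\in B_2,\quad1\le|\alpha|<q. \tag{D.4}$$

In particular, $\mathbb E|V^y|\le1+\mathbb E|V^y|^2\le C+C\eta^{-2}\theta(y)$ on $B_2$.

If $X_k$ and $X_{k+1}$ both lie in $B_2$, their difference is $\eta$ times the truncated increment $V^{X_k}$. Otherwise, one of $w(X_k)$ and $w(X_{k+1})$ is zero. Eq. (D.3) therefore gives

$$\sum_{k<n}\mathbb E\min(1,|X_{k+1}-X_k|)\le C+C\eta^{-2}\varepsilon\le C. \tag{D.5}$$

**Step 2: the $q$-th moment on average.** Define

$$\Phi_y(z)=w(y)\,p_q\big(\zeta(z)(z-y)\big),\qquad\bar e(y,z)=e[\Phi_y](z)\,\mathbf 1_K(z).$$

The map $y\mapsto\Phi_y$ takes values in a finite-dimensional space, and it is bounded and Lipschitz for $\|\cdot\|_\ell$. By linearity and Lemma D.2(a),

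$$|\bar e|\le C\varepsilon,\qquad|\bar e(y,z)-\bar e(y',z)|\le C\varepsilon\min(1,|y-y'|). \tag{D.6}$$

The function $\Phi_y$ is nonnegative and vanishes outside $K$. By Lemma D.2(c), $e[\Phi_y]\ge-C\eta$ outside $K$. Lemma D.2(b) now gives

$$(Q-P)\Phi_y(y)\le\bar e(y,y)-\int\bar e(y,z)\,Q(y,dz)+C\eta\,\theta(y)+C\eta\varepsilon. \tag{D.7}$$

This holds for all $y\in\mathbb R^d$, because $\Phi_y=0$ for $y\notin B_2$.

Set $y=X_k$, take expectations and sum over $k<n$. The terms containing $\bar e$ sum to

$$\mathbb E\big[\bar e(X_0,X_0)-\bar e(X_n,X_n)\big]+\sum_{k<n}\mathbb E\big[\bar e(X_{k+1},X_{k+1})-\bar e(X_k,X_{k+1})\big].$$

This is $O(\varepsilon)$ by Eqs. (D.5) and (D.6). The other terms on the right of Eq. (D.7) sum to $O(\varepsilon)$ by Eq. (D.3).

Let $\mu_\eta=n^{-1}\sum_{k<n}\operatorname{Law}(X_k)$. Dividing by $n\eta^q$, which has order $\eta^{q-1}$, we obtain

$$\int w(y)\big[\mathbb E\,p_q(V^y)-\mathbb E\,p_q(h(y,\gamma))\big]\,\mu_\eta(dy)\le C\eta^{1-q}\varepsilon+C\eta=o(1). \tag{D.8}$$

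**Step 3: choice of a starting point.** Let $S_\eta=\{y\in B_2:\theta(y)\le(\varepsilon\eta^{q-1})^{1/2}\}$. By Eq. (D.3) and Markov's inequality, $\int_{S_\eta}w\,d\mu_\eta\to1$. The bracket in Eq. (D.8) is bounded below on $B_2$, so its integral against $w\,d\mu_\eta$ over $S_\eta$ is also at most $o(1)$. We can therefore choose $y_\eta\in S_\eta$ with

$$\mathbb E\,p_q(V^{y_\eta})\le\mathbb E\,p_q(h(y_\eta,\gamma))+o(1). \tag{D.9}$$

Pass to a subsequence along which $y_\eta\to y\in B_2$ and $Y_1^{\eta,y_\eta}\Rightarrow\rho$. By tightness, $V^{y_\eta}=Y_1^{\eta,y_\eta}$ with probability tending to one, so $V^{y_\eta}\Rightarrow\rho$.

Eq. (D.9) bounds $\mathbb E|V^{y_\eta}|^q$. Hence all moments of lower order converge. Since $\varepsilon+\theta(y_\eta)=o(\eta^{q-1})$, Eq. (D.4) shows that $\rho$ and $h(y,\gamma)$ have the same moments of order below $q$. By Fatou's lemma, $\rho$ has a finite $q$-th moment and $\int p_q\,d\rho\le\mathbb E\,p_q(h(y,\gamma))$. Eq. (D.1) then gives

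$$\langle\kappa^\rho,p\rangle\le\langle\kappa^{(q)}(y),p\rangle<0.$$

This contradicts Lemma D.1. ∎

### D.4. Proof of part (ii)

Keep $p$ and $\zeta$ as above. Suppose the error at $x$ is $O(\eta^q)$ for each of the functions $(\zeta(z)(z-x))^\alpha$ with $1\le|\alpha|\le q$. Choose a sequence $\eta\to0$ along which $Y_1^{\eta,x}\Rightarrow\rho$.

Fix an integer $k\ge1$ and set $V_k=\zeta(X_{k\eta}^{\eta,x})\,Y_k^{\eta,x}$. By Lemma D.1, $V_k\Rightarrow\rho^{*k}$. For the localized SGD chain, $(x_k-x)/\eta$ converges in every $L^m$, $m<\infty$, to $S_k=\sum_{j<k}h(x,\gamma_j)$. Consequently,

$$\mathbb EV_k^\alpha\to\mathbb ES_k^\alpha\quad(|\alpha|<q),\qquad\limsup_{\eta\to0}\mathbb E\,p_q(V_k)\le\mathbb E\,p_q(S_k)+C,$$

where $C$ does not depend on $k$.

As in Step 3, $\rho^{*k}$ has a finite $q$-th moment and the same lower moments as $S_k$. Cumulants are additive, so Fatou's lemma and Eq. (D.1) give

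$$k\,\langle\kappa^\rho-\kappa^{(q)}(x),p\rangle\le C\qquad\text{for every }k.$$

This is impossible, because $\langle\kappa^\rho,p\rangle\ge0>\langle\kappa^{(q)}(x),p\rangle$. ∎

### D.5. Proof of part (iii)

Repeat the proof of part (i) with $q=3$ and $p=p_3=\pm z^\alpha$, where the sign makes $\langle\kappa^{(3)}(x),p\rangle<0$. Positivity of $p_q$ was used in three places. In each, it is replaced by the uniform bounds on all moments of $Y_1^{\eta,y}$ from Lemma 3.1.

- In Eq. (D.7), the term $C\eta\theta(y)$ becomes $C\theta(y)\mathbf 1_{B_2}(y)$. Since $\theta=O(\eta^4)$ on $B_2$, its sum over $k<n$ is still $O(\varepsilon)$.
- The bracket in Eq. (D.8) is bounded on $B_2$.
- The moments of $V^{y_\eta}$ through order three converge to those of $\rho$.

We again obtain $\langle\kappa^\rho,p\rangle<0$. But $\rho$ is Gaussian by Lemma 3.1, so its third cumulants vanish. This contradiction completes the proof. ∎
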